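# On the Approximation Gap between Ratio (RS) and Difference (DS) of Submodular Functions When Only the Objective Is Observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing a ratio $f/g$ (RS) and maximizing a difference $f-g$ (DS) of monotone submodular functions are equivalent for a weak notion of approximation, provided that $f$ and $g$ can be evaluated separately. We ask what happens when only the value of the objective is observed. The equivalence then fails in both directions, by factors almost linear in the size $n$ of the ground set. Our main result is a polynomial-time algorithm that sees only $f/g$. It has factor $1/8$ when the unknown cost $g$ is modular, and factor $\Omega(1/(1+cn))$ when $g$ has curvature $c$. We prove that this dependence on $c$ is optimal up to logarithmic factors. In contrast, the best factor for DS drops from $1-1/e$ to $\Theta(\log n/n)$ as soon as $c>0$. The roles are reversed when both functions have a small constant curvature: DS has a factor close to $1$, whereas the best factor for RS is $\tilde\Theta(1/n)$. Finally, the two problems differ even for modular costs, since $1-1/e$ cannot be approached for RS.

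## 1. Introduction

Many selection problems trade a gain against a cost, both subject to diminishing returns. Let $[n]\triangleq\{1,\dots,n\}$, and write $S+j\triangleq S\cup\{j\}$, $S-j\triangleq S\setminus\{j\}$ and $f(j|S)\triangleq f(S+j)-f(S)$. A set function $f$ is *monotone* if these marginal gains are non-negative. It is *submodular* if $f(j|S)$ is non-increasing in $S\subseteq[n]-j$, and *modular* if $f(j|S)$ does not depend on such $S$. The *curvature* $c_f$ of a monotone submodular function is the least $c\in[0,1]$ such that $f(j|[n]-j)\ge(1-c)f(j|\emptyset)$ for all $j$ (Conforti and Cornuéjols, 1984).

Throughout, $f\ge0$ and $g>0$ are monotone and submodular. Algorithms for optimizing their ratio are usually given one oracle for each (Bai et al., 2016; Qian et al., 2017; Perrault et al., 2021). Here, the algorithm has a single oracle, for the quantity it must maximize.

**Objective-only RS and DS problems.** Given $\alpha\in[0,1]$, we study the following tasks.

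**Problem 1 (objective-only DS).** *With an oracle for $h\triangleq f-g$, find $S$ such that $h(S)\ge\alpha f(S^*)-g(S^*)$ for all $S^*\subseteq[n]$.*

**Problem 2 (objective-only RS).** *With an oracle for $r\triangleq f/g$, find $S$ such that $r(S)\ge\alpha\, r(S^*)$ for all $S^*\subseteq[n]$.*

An algorithm has *factor* $\alpha$ on a class of instances if it succeeds with probability at least $2/3$ on each of them. The output counts as one query, and operations on real numbers have unit cost.

**Applications.** The model applies whenever a system reports only a net profit or an efficiency. For example, a simulator may return the throughput per watt of a configuration, or a platform may disclose the return per unit spent on a set of influencers.

**Already known results.** Perrault et al. (2021) proved that, with separate oracles, the two guarantees above reduce to each other with the same $\alpha$, up to an arbitrarily small additive error. They also showed that a greedy algorithm has factor $1-e^{c_g-1}$ for both. Their reductions evaluate $f-\lambda g$ or $f/(g+\lambda)$ for varying $\lambda$, and the greedy algorithm evaluates $f(j|S)/g(j|S)$. None of these is available in our setting.

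For DS, a single oracle is known to suffice in two cases. When $g$ is modular, a decomposition of $h$ can be recomputed from its values (Cunningham, 1983; Kathuria and Sudarshan, 2017). When $f$ has small curvature, the subgradient method of El Halabi and Jegelka (2020) gives the factor $1-c_f$, with an additive error that vanishes with the number of iterations.

For Problem 2, we know of no published guarantee beyond the elementary $\Omega(\log n/n)$ recalled below, even when $g$ is modular. Recent results on comparison oracles (arXiv:2612.48037) concern an objective that is itself submodular, which $r$ need not be.

**Contributions.** The table gives our bounds on the best factor achievable with polynomially many queries. The notation $\tilde\Theta$ hides powers of $\log n$.

| Instances | Objective-only DS | Objective-only RS |
|---|---|---|
| $g$ modular | $1-1/e$ (known) | between $1/8$ and $1-1/e-\varepsilon_0$ |
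| $c_g\le1/n$ | $\Theta(\log n/n)$ | $\Theta(1)$ |
| $c_g\le c$, for any $c=c(n)\in(0,1]$ | $\Theta(\log n/n)$ | $\tilde\Theta(1/(1+cn))$ |
| $c_f,c_g\le a$, for fixed $a\in(0,1)$ | at least $(1-a)^2$ | $\tilde\Theta(1/n)$ |

Here $\varepsilon_0>0$ is an absolute constant. Section 2 treats DS. Section 3 gives the algorithm for RS, and Section 4 gives the lower bounds for RS.

## 2. Approximability of objective-only DS

We first collect three baselines, for which we claim no novelty. Short proofs are in Appendix A.

**Proposition 1.** *The following factors are achievable in polynomial time:*

1. *$\Omega(\log n/n)$ for Problems 1 and 2;*
2. *$1-1/e$ for Problem 1 when $g$ is modular;*
3. *$(1-c_f)(1-c_g)$ for Problem 1.*

The second item is optimal even with separate oracles (Perrault et al., 2021). It does not survive the slightest curvature in $g$.

**Theorem 1.** *Let $n\ge2$ and $a,c\in(0,1]$. If an algorithm for Problem 1 makes at most $q$ queries and has factor $\alpha$ whenever $c_f\le a$ and $c_g\le c$, then*
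$$\alpha\le1-a+\frac{\lceil\log_2(2q)\rceil}{\lfloor n/2\rfloor}.$$

The proof is in Appendix B. Like the lower bound of El Halabi and Jegelka (2020), it combines a hidden set with the decomposition idea of Iyer and Bilmes (2012). In addition, it keeps the cost arbitrarily close to modular. Taking $a=1$ gives the two middle entries of the DS column.

## 3. Objective-only RS through projected ascent

Let $\Delta_j(S)\triangleq r(S+j)-r(S-j)$, and let $S\triangle j$ be $S$ with the membership of $j$ switched. Expanding $f=rg$ in two ways gives
$$\Delta_j(S)=\frac{f(j|S-j)-r(S-j)\,g(j|S-j)}{g(S+j)}=\frac{f(j|S-j)-r(S)\,g(j|S-j)}{g(S\triangle j)}.\tag{1}$$
The oracle thus shows the net gain of an element divided by the unknown cost of the current set. One expensive element can make all the others look useless.

Algorithm 1 first removes the most expensive elements (Step 2) and computes upper estimates $\hat w$ for the costs of the rest (Step 3). It then updates a vector $x$ of sampling probabilities (Step 4).

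The idea behind the update is as follows. Let $P$ be a good set and $T$ a random sample. If the elements of $P$ still add much value to $T$, the observed increments point towards $\mathbf 1_P$. Otherwise, after averaging over the sampling rate, the elements of $T$ must be redundant with one another, and the increments point away from $x$. In both cases $x$ moves closer to $\mathbf 1_P$, which cannot go on for long without a better set being sampled.

---

**Algorithm 1: RatioAscent**

**Input:** an oracle for $r$, and $\varepsilon\in(0,1/2]$.

Set $m\leftarrow\lceil\varepsilon^{-3}\rceil$ and query all sets of size at most $m+1$.

For each pair $(A,b)$ with $b\in A\subseteq[n]$ and $|A|\le m$, let $V\leftarrow\{j\notin A: r(A-b+j)\le r(A)\}$, and run the following *trial* $n^6$ times.

1. Let $S$ be the best superset of $A$ queried so far, and $\delta\leftarrow r(S)-r(A)$. End the trial if $\delta=0$ or $V=\emptyset$.
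2. Draw $j_0\in V$ uniformly, and set $U\leftarrow\{j\in V:\Delta_j(S)\ge\Delta_{j_0}(S)\}$.
3. Order $[n]-b$ uniformly at random. Let $B$ be a prefix whose length is uniform in $\{0,\dots,n-1\}$, and compute $\Delta_b(B)$. Set $\hat w_j\leftarrow0$ for $j\in U\cap B$. For $j\in U\setminus B$, set $\hat w_j\leftarrow\Delta_b(B)/\Delta_b(B+j)$ if both terms are positive, and otherwise delete $j$ from $U$.
4. Let $\mathcal X\leftarrow\{x\in[0,1]^U:\langle\hat w,x\rangle\le2n\}$ and $x\leftarrow0$. Repeat $n^{14}$ times:
   - Draw $s\in[0,1]$ uniformly. Form $T$ by adding each $j\in U$ to $A$ independently with probability $sx_j$.
   - Set $y_j\leftarrow\min\{\Delta_j(T),\,(1+\varepsilon)\Delta_j(T),\,2\delta\}$ for $j\in U$.
   - Replace $x$ by the Euclidean projection of $x+n^{-10}s^3y/\delta$ onto $\mathcal X$.

**Output:** the best set queried.

---

**Theorem 2.** *Algorithm 1 runs in time $n^{O(1/\varepsilon^3)}$ and has factor $1/K$ for Problem 2, where*
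$$K\triangleq\frac{15}{2}+4000\left(\varepsilon+\frac{c_g\,n}{\varepsilon}\right).$$

The proof is in Appendix C. A small constant $\varepsilon$ gives the factor $1/8$ for modular costs, and $\varepsilon=1/2$ already gives $\Omega(1/(1+c_gn))$. The algorithm needs neither $c_g$ nor any bound on the costs. We have not tried to make its running time practical.

Several ingredients are borrowed. Partial enumeration goes back at least to Khuller et al. (1999). Projected ascent was applied to submodular maximization by Hassani et al. (2017), and we use the distance argument of Zinkevich (2003). Averaging over a sampling rate comes from non-oblivious methods (Filmus and Ward, 2012; Zhang et al., 2022). The new work lies in controlling the unknown denominators in (1).

## 4. Limits of objective-only RS

The term $c_gn$ in Theorem 2 is necessary, even when $f$ is nearly modular.

**Theorem 3.** *Let $0<c\le a\le1$. If an algorithm for Problem 2 makes at most $q$ queries and has factor $\alpha$ whenever $c_f\le a$ and $c_g\le c$, then*
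$$\alpha\le\frac{10^4\,\ln^3(3n)\,\log_2(2q)}{a^2\,c\,n}.$$

The proof, in Appendix D, hides free elements of small value among costly elements. The curvature of $g$ lets both kinds have exactly the same effect on the ratio. Together with the previous sections, this answers our question.

**Corollary 1.** *With polynomially many queries, neither of Problems 1 and 2 is always the easier one:*

- *If $c_g\le1/n$, RS admits a constant factor, while the best factor for DS is $\Theta(\log n/n)$.*
- *If $c_f,c_g\le1/100$, DS admits the factor $0.98$, while the best factor for RS is $O(\log^4n/n)$.*

By Proposition 1, no such gap can exceed $O(n/\log n)$.

**RS with a modular cost.** In this case both problems admit a constant factor, but not the same one. The following result is proved in Appendix E.

**Theorem 4.** *There is an absolute constant $\varepsilon_0>0$ such that any algorithm for Problem 2 with factor $1-1/e-\varepsilon_0$ for modular $g$ needs $2^{\Omega(n)}$ queries.*

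## 5. Conclusion

The equivalence between RS and DS depends on observing gain and cost separately. Without this, DS tolerates a curved cost only if the curvature of the gain is bounded away from $1$. RS tolerates an arbitrary gain, but only a cost curvature of about $1/n$. It remains to determine the exact constant for modular costs, to remove the logarithmic gap between Theorems 2 and 3, and to find a fast constant-factor algorithm.

## Appendix A. Proof of Proposition 1

From now on, $w_j\triangleq g(j|\emptyset)$, and $v(S)\triangleq\sum_{j\in S}v_j$ for any vector $v$.

1\. Split $[n]$ into $N=O(n/\log n)$ blocks of size $O(\log n)$, and query every subset of every block. By subadditivity, some block $B$ has $f(S^*\cap B)\ge f(S^*)/N$. Moreover $g(S^*\cap B)\le g(S^*)$.

2\. The function $h$ is submodular. Compute $\tilde w_j\triangleq\max\{0,-h(j|[n]-j)\}\le w_j$. Then $\tilde f\triangleq h-h(\emptyset)+\tilde w$ is non-negative, monotone and submodular. With $\alpha=1-1/e$, the greedy algorithm of Perrault et al. (2021) applied to $(\tilde f,1+\tilde w)$ returns $S$ with
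$$h(S)-h(\emptyset)\ge\alpha\big(h(S^*)-h(\emptyset)\big)-(1-\alpha)\tilde w(S^*)\ge\alpha\big(f(S^*)-f(\emptyset)\big)-w(S^*).$$

3\. Scan the elements once, adding each one that increases $h$. Let $S_j$ be the current set when $j$ is examined. The output satisfies
$$h(S)-h(\emptyset)=\sum_j\max\{0,h(j|S_j)\}\ge(1-c_g)\sum_{j\in S^*}\big((1-c_f)f(j|\emptyset)-w_j\big).$$
This is at least $(1-c_f)(1-c_g)(f(S^*)-f(\emptyset))-(g(S^*)-g(\emptyset))$.

In items 2 and 3, the claim follows since $f(\emptyset)\ge0$. ∎

## Appendix B. Proof of Theorem 1

Our three lower bounds use a standard argument (see Svitkina and Fleischer, 2011). The instance depends on a uniformly random $k$-subset $O$ of $[n]$. We call $S$ *typical* if its objective value equals that of a reference function, which does not depend on $O$.

**Lemma 1.** *Suppose each fixed set is typical with probability at least $1-1/(2q)$. Then, for any algorithm making at most $q$ queries, there is an $O$ on which the output is typical with probability at least $1/2$.*

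*Proof.* Fix the randomness of the algorithm and run it on the reference function. With probability at least $1/2$ over $O$, all its queries are typical, and then the run on the true instance is identical. Now average over the randomness. ∎

We will also use the following tail bound. For fixed $S$ and $\theta>0$, a union bound over the $\lceil\theta\rceil$-subsets of $S$ gives
$$\mathbb P(|S\cap O|\ge\theta)\le\left(\frac{ek|S|}{n\lceil\theta\rceil}\right)^{\lceil\theta\rceil}\le2^{-\theta}\qquad\text{if }\theta\ge6k|S|/n.\tag{2}$$

*Proof of Theorem 1.* Let $k=\lfloor n/2\rfloor$, $L=\lceil\log_2(2q)\rceil$, $t=|S\setminus O|$ and $y=|S\cap O|$. Set $h_0(0,y)=y$, and $h_0(t,y)=\min\{t+y,L\}$ for $t\ge1$. For a large $\Lambda$, define
$$f(S)=a\,h_0(t,y)+(1-a)y+\Lambda t-nt^2,\qquad g(S)=1+(1-a)y+\Lambda t-nt^2.$$
The increment of $h_0$ in $y$ is $1$ if $t=0$ or $t+y<L$, and $0$ otherwise. It is thus non-increasing in both variables. The second differences of $h_0$ in $t$ are at most $2n$, and those of $-nt^2$ equal $-2n$. Hence $f$ and $g$ are submodular.

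Elements of $O$ have marginal gains in $[1-a,1]$ for $f$, and constant marginal gains for $g$. All other marginal gains are $\Lambda+O(n^2)$. For $\Lambda$ large enough, both functions are therefore monotone, with $c_f\le a$ and $c_g\le c$.

We have $h(S)=a\min\{|S|,L\}-1$ unless $S\subseteq O$ and $|S|>L$, an event of probability at most $2^{-L}$. Lemma 1, with $S^*=O$, gives $aL-1\ge\alpha k-1-(1-a)k$. ∎

## Appendix C. Proof of Theorem 2

Write $c=c_g$, $\sigma=\varepsilon^3$ and $\lambda=(1-\varepsilon)K\ge7$. The algorithm is invariant under scaling of $r$, so we rescale $f$ and $g$ to get $g(\emptyset)=1$ and $\max r=K$. It suffices to show that a set with $r>1$ is queried with probability at least $2/3$.

We may assume that all sets of size at most $m+1$ have $r\le1$. Since $r(S)\le\sum_{j\in S}r(\{j\})$ for $S\neq\emptyset$, we then have
$$r\le K\le n,\qquad\text{and hence}\qquad c\le\varepsilon/4000.$$

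### C.1. A target set

Let $O$ maximize $f(S)-\lambda w(S)-\varepsilon K|S|/n$. A maximizer $S^*$ of $r$ satisfies $f(S^*)\ge K(1+(1-c)w(S^*))\ge K+\lambda w(S^*)$. Comparing $O$ with $S^*$ and with $O-i$, and using submodularity, we get
$$f(O)\ge\lambda(1+w(O)),\qquad f(i|B)\ge\lambda w_i+\frac{\varepsilon K}{n}\quad(i\in O,\ B\subseteq O-i).\tag{3}$$
In particular $r(O)>1$, so $|O|>m+1$. This gives $n\ge\max\{10,1/\varepsilon\}$.

If $B\subseteq O$ and $r(B)\le1$, then $\lambda w(B)\le f(B)\le g(B)\le1+w(B)$, so
$$w(B)\le1/6,\qquad g(B)\le7/6,\qquad 0\le g(B)-f(B)\le1.\tag{4}$$
Now let $i\in O$ and $B\subseteq O-i$ satisfy $r(B),r(B+i)\le1$. By (1), (3) and (4),
$$\tfrac12f(i|B)\le\left(\tfrac67\right)^2f(i|B)\le\Delta_i(B)\le f(i|B).\tag{5}$$

Starting from $\emptyset$, add $m$ elements of $O$ one at a time, each time maximizing $r$. The increments sum to at most $1$, so one of them is at most $\sigma$. Let $b$ be the element added at that step, $A$ the resulting set, and $P\triangleq O\setminus A\ne\emptyset$. We only consider the trials for this pair $(A,b)$. By the greedy choice, $P\subseteq V$. By (1) and (4), every $j\in V$ satisfies
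$$f(j|A-b)=\Delta_j(A-b)\,g(A-b)+r(A-b+j)\,g(j|A-b)\le2\sigma+r(A)w_j.\tag{6}$$

Consider a trial before which all queried sets have $r\le1$. For $i\in P$, the set $A+i$ has been queried, so $\delta\ge\Delta_i(A)\ge f(i|A)/2$. Combining this with (3) and (6), we obtain for all $i\in P$
$$f(i|A)\le2\delta,\qquad w_i\le\tfrac13\min\{\sigma,\delta\},\qquad \max\{n^{-2},4c\}\le\frac{\varepsilon K}{2n}\le\delta\le1.\tag{7}$$

Call a set $T$ *high* if $r(T)>1$, or if $T\supseteq A$ and $r(T)>r(A)+2\delta$. We will show that the trial queries a high set with probability at least $1/(2n^4)$. Put $\gamma\triangleq8\sigma/\delta$.

### C.2. Controlling the costs

**Lemma 2.** *Suppose that $j_0$ is an element of $P$ minimizing $\Delta_i(S)$ over $i\in P$, and that Step 2 queries no high set. Then, after this step, $P\subseteq U$ and $w_j\le\gamma$ for all $j\in U$.*

*Proof.* The inclusion is clear. By the first form of (1) and by (7),
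$$\Delta_{j_0}(S)\ge-\frac{w_{j_0}}{g(S)}\ge-\frac{\min\{\sigma,\delta\}}{3g(S)}.$$
Let $j\in V$ have $w_j\ge\gamma$. By (6) and (7), the numerator in the second form of (1) is at most
$$2\sigma+r(A)w_j-r(S)(1-c)w_j\le2\sigma-\tfrac34\delta w_j\le-\tfrac12\delta w_j.$$
Its denominator is at most $g(S)+w_j\le(1+w_j)g(S)$. Therefore
$$\Delta_j(S)\le-\frac{\delta\gamma}{2(1+\gamma)g(S)}=-\frac1{g(S)}\left(\frac1{4\sigma}+\frac2\delta\right)^{-1}\le-\frac{4\min\{\sigma,\delta\}}{9g(S)},$$
so $j\notin U$. ∎

Call $B\subseteq O-b$ *stable* if
$$\sum_{j\in O\setminus(B+b)}\frac{f(b|B)}{f(b|B+j)}\le n.$$

**Lemma 3.** *The set $B$ of Step 3 is stable with probability at least $n^{-3}$. Suppose it is stable, that $P\subseteq U$ before Step 3, and that this step queries no high set. Then $P\subseteq U$ afterwards, $\mathbf 1_P\in\mathcal X$, and $g(A)+\langle w,x\rangle\le5n$ for all $x\in\mathcal X$.*

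*Proof.* For $B\subseteq O-b$, let $\pi(B)$ be the probability that some prefix containing $B$ is stable, given that $B$ is a prefix. We show by downward induction that
$$\pi(B)\ge\frac{\varepsilon K}{n\,f(b|B)}.$$
If $B$ is stable, as $O-b$ is, then $\pi(B)=1$ and (3) applies. Otherwise,
$$\pi(B)\ge\frac1n\sum_{j\in O\setminus(B+b)}\frac{\varepsilon K}{n\,f(b|B+j)}\ge\frac{\varepsilon K}{n\,f(b|B)}.$$
Since $f(b|\emptyset)\le7/6$ by (4), we get $\pi(\emptyset)\ge n^{-2}$. A correct length is then drawn with probability at least $1/n$.

For $j\in P\setminus B$, inequality (5) shows that $j$ is kept and that $\hat w_j\le2f(b|B)/f(b|B+j)$. Thus $\hat w(P)\le2n$.

For any kept $j\notin B$, identity (1) gives $\Delta_b(B+j)\le f(b|B)/g(B+j+b)$. With (5), this yields $\hat w_j\ge g(B+j+b)/2\ge w_j/2$. Hence $\langle w,x\rangle\le w(B)+4n$ on $\mathcal X$, and (4) concludes. ∎

### C.3. Progress of one iteration

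**Lemma 4.** *Assume the conclusions of Lemmas 2 and 3, and fix $x\in\mathcal X$. Let $p$ be the probability that an iteration of Step 4 from $x$ queries a high set. Then*
$$\mathbb E\big[s^3\langle y,\mathbf 1_P-x\rangle\big]\ge n^{-2}-2n^2p.$$

*Proof.* Let $I$ be the indicator that the iteration queries a high set, and let $\mathbb E_s$ denote expectation given $s$. The value of $y_j$ does not depend on whether $j\in T$. Therefore
$$\mathbb E\big[s^3\langle y,\mathbf 1_P-x\rangle\big]=\mathbb E\big[s^3\,y(P)-s^2\,y(T\setminus A)\big].\tag{8}$$
Define the remaining value of $O$ and the redundancy of $T$ by
$$d(T)\triangleq f(O\cup T)-f(T),\qquad Z(T)\triangleq f(T)-f(A)-\sum_{j\in T\setminus A}f(j|T-j).$$
Both are non-negative. Also let $D\triangleq f(O)-f(A)$, and $\kappa\triangleq g(A)-f(A)\in[0,1]$.

*The elements of $P$.* For $i\in P$, we have $\Delta_i(T)\le f(i|A)\le2\delta$, so the cap in $y_i$ is inactive. The first form of (1) gives
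$$y_i\ge\frac{f(i|T-i)-(1+\varepsilon)\,r(T-i)\,w_i}{g(T+i)}.$$
Here $r(T-i)\le1+nI$, and $g(T)\le g(T+i)\le(1+\varepsilon)g(T)$ by (7). Since $\sum_{i\in P}f(i|T-i)\ge d(T)$ and $w(P)\le n/3$, we get
$$y(P)\ge\frac{(1-\varepsilon)d(T)-\frac32w(P)}{g(T)}-n^2I.\tag{9}$$

*The elements of $T$.* For $j\in T\setminus A$, let $u_j\triangleq f(j|T-j)-r(T)g(j|T-j)$, so that $\Delta_j(T)=u_j/g(T-j)$. By curvature, $\sum_{j\in T\setminus A}g(j|T-j)\ge(1-c)(g(T)-g(A))$. Hence
$$\sum_{j\in T\setminus A}u_j\le-Z(T)+\big(r(T)-r(A)\big)g(A)+c\,r(T)g(T).\tag{10}$$

Call $j\in T\setminus A$ *dominant* if $g(T)>(1+\varepsilon)g(T-j)$. If $u_j\le0$, or if $j$ is not dominant, then $y_j\le(1+\varepsilon)u_j/g(T)$. In the remaining case, the same bound holds with an extra $2\delta$, because of the cap.

A dominant element satisfies $\varepsilon g(T)/2\le g(j|T-j)\le\gamma$. As these marginal costs sum to at most $g(T)$, there are at most $2/\varepsilon$ dominant elements. There are none unless $g(T)+\gamma\le3\gamma/\varepsilon$. The extra terms thus total at most
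$$2\delta\cdot\frac2\varepsilon\cdot\frac{3\gamma}{\varepsilon(g(T)+\gamma)}=\frac{96\varepsilon}{g(T)+\gamma}.$$

Let $\delta'\triangleq\min\{2\delta,1-r(A)\}$. We have $r(T)-r(A)\le\delta'+nI$ and $r(T)\le1+nI$. As $g(A)\le g(T)$,
$$(1+\varepsilon)\frac{\delta'g(A)}{g(T)}\le(1+\varepsilon)\frac{\delta'(g(A)+\gamma)}{g(T)+\gamma}\le\frac{(1+\varepsilon)(\kappa+16\sigma)}{g(T)+\gamma}\le\frac{\kappa+7\varepsilon}{g(T)+\gamma}.$$
Together with (10), these bounds yield
$$y(T\setminus A)\le-\frac{Z(T)}{g(T)}+\frac{\kappa+103\varepsilon}{g(T)+\gamma}+\frac32c+3nI.\tag{11}$$

*Remaining value or redundancy.* For a set function $\varphi$, put
$$\mathcal L\varphi(T)\triangleq\sum_{j\in T\setminus A}\big(\varphi(T-j)-\varphi(T)\big).$$
Submodularity of $f(O\cup\cdot)$ gives
$$f(O\cup T)-f(O)\ge\sum_{j\in T\setminus A}\big(f(O\cup T)-f(O\cup(T-j))\big).$$
Substituting $f(O\cup\cdot)=f+d$, this reads
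$$Z(T)\ge D-d(T)-\mathcal Ld(T).\tag{12}$$

Let $\Phi(s)\triangleq\mathbb E_s[d(T)/g(T)]$. Differentiating the product distribution gives $s\Phi'(s)=-\mathbb E_s[\mathcal L(d/g)(T)]$. Moreover $(\mathcal Ld)/g\le\mathcal L(d/g)$, because $d\ge0$ and $g$ is monotone. Integrating by parts,
$$\mathbb E\left[\frac{s^3\mathcal Ld(T)}{g(T)}\right]\le-\int_0^1s^4\Phi'(s)\,ds\le4\,\mathbb E\left[\frac{s^3d(T)}{g(T)}\right].$$
Since $Z\ge0$, we have $s^2Z\ge(1-\varepsilon)s^3Z/5$. With (12), it follows that
$$\mathbb E\left[\frac{(1-\varepsilon)s^3d(T)+s^2Z(T)}{g(T)}\right]\ge\frac{(1-\varepsilon)D}{5}\,\mathbb E\left[\frac{s^3}{g(T)}\right].\tag{13}$$

*The denominators.* Let $G_s\triangleq g(A)+s\langle w,x\rangle\le5n$ and $J\triangleq\int_0^1s^3G_s^{-1}\,ds\ge1/(20n)$. As $\mathbb E_s[g(T)]\le G_s$, Jensen's inequality gives $\mathbb E[s^3/g(T)]\ge J$.

For a bound in the other direction, let $Y\triangleq g(A)+(1-c)w(T\setminus A)\le g(T)$. Forcing one element into $T$ raises $Y$ by at most $\gamma$, so
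$$1=g(A)\,\mathbb E_s\!\left[\frac1Y\right]+\sum_{j\in U}(1-c)w_j\,sx_j\,\mathbb E_s\!\left[\frac1Y\,\Big|\,j\in T\right]\ge\mathbb E_s[Y]\;\mathbb E_s\!\left[\frac1{Y+\gamma}\right].$$
Thus $\mathbb E_s[1/(g(T)+\gamma)]\le1/((1-c)G_s)$.

Next, $s/G_s$ is non-decreasing and $\int_0^1s(s-\frac23)\,ds=0$. So $\int_0^1s^2(s-\frac23)G_s^{-1}\,ds\ge0$, that is, $\int_0^1s^2G_s^{-1}\,ds\le\frac32J$. Using $c\le\varepsilon/4000$, we obtain
$$\mathbb E\left[s^2\left(\frac{\kappa+103\varepsilon}{g(T)+\gamma}+\frac32c\right)\right]\le\left(\frac32\kappa+156\varepsilon+10cn\right)J.\tag{14}$$

*Combining the bounds.* By (3), $f(O)\ge\lambda(g(A)+w(P))$. By the choice of $K$, we have $(1-\varepsilon)\lambda\ge\frac{15}2+985\varepsilon+1000cn$. Since $g(A)\ge1$,
$$\frac{(1-\varepsilon)D}5-\frac32w(P)\ge\frac32\kappa+197\varepsilon+200cn.\tag{15}$$
Substitute (9) and (11) into (8), and apply (13), (14) and (15). The result is at least
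$$41\varepsilon J-(n^2+3n)p\ge n^{-2}-2n^2p.\qquad∎$$

### C.4. End of the proof

Under the assumptions of Lemma 4, the vector $v\triangleq s^3y/\delta$ satisfies $\|v\|^2\le n^8$ and $\mathbb E\langle v,\mathbf 1_P-x\rangle\ge n^{-2}-2n^4p$, by (7). Projection onto $\mathcal X$ does not increase the distance to $\mathbf 1_P$. Hence the next iterate $x'$ satisfies
$$\mathbb E\|x'-\mathbf 1_P\|^2\le\|x-\mathbf 1_P\|^2-n^{-12}+4n^{-6}p.$$
Let $\tau$ be the first iteration that queries a high set, or $n^{14}$ if there is none. The values of $p$ in the first $\tau$ iterations have expected sum at most $1$. Summing the last inequality gives $n^{-12}\,\mathbb E[\tau]\le n+4n^{-6}$. By Markov's inequality, Step 4 queries a high set with probability at least $1/2$.

With probability at least $n^{-4}$, the element $j_0$ is as in Lemma 2 and $B$ is stable. In that case, either Steps 2 and 3 query a high set, or Lemma 4 applies. So, conditionally on the past, the trial queries a high set with probability at least $1/(2n^4)$.

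Each such success either finds a set with $r>1$ or at least doubles $\delta$. By (7), $n$ successes are enough. Splitting the trials into $n$ batches of $n^5$, the failure probability is at most $ne^{-n/2}<1/3$.

Finally, there are $n^{O(m)}$ pairs $(A,b)$, and projecting onto a box cut by one half-space takes polynomial time. ∎

## Appendix D. Proof of Theorem 3

Call a non-negative $C^1$ function on a rectangle *admissible* if both partial derivatives are non-negative and non-increasing in each variable. An admissible function of $|S\setminus O|$ and $|S\cap O|$, possibly shifted or rescaled, is monotone and submodular. Below, subscripts $\tau,t,y$ denote partial derivatives.

Set
$$\ell=\ln(3n),\quad L=\log_2(2q),\quad\nu=\frac a{3\ell},\quad\xi=\frac c{3\ell},\quad M=\frac{2L}\nu,\quad k=\left\lfloor\frac{\nu n}{12}\right\rfloor.$$
We may assume $\nu n\ge12L$, as otherwise the claimed bound exceeds $1$. Then $1\le M\le n$ and $k\ge\nu n/24$.

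For $\tau\in[M,2n]$, $y\in[0,\nu n]$ and $\zeta=\tau+y$, let
$$G(\tau)=\tau^{1-\xi},\qquad R(\zeta)=1-\frac{\xi}{2\nu}\zeta^{-\nu}\in\left[\tfrac12,1\right],\qquad H(\tau,y)=R(\zeta)G(\tau).$$
On the convex region $\mathcal C=\{y\le\nu\tau\}$, we have $\zeta\le(1+\nu)\tau$ and $R'(\zeta)=\frac\xi2\zeta^{-1-\nu}\le\xi R(\zeta)/\tau$. Hence, on $\mathcal C$,
$$H_{yy}=R''G\le0,\qquad H_{\tau y}=R'G\left(\frac{1-\xi}\tau-\frac{1+\nu}\zeta\right)\le0,\qquad H_{\tau\tau}=H_{\tau y}+G'\left(R'-\frac{\xi R}\tau\right)\le0.$$
The first derivatives are
$$H_y=\frac\xi2\cdot\frac\tau\zeta\cdot\zeta^{-\nu}\cdot\tau^{-\xi},\qquad H_\tau=H_y+RG'.$$
On $\mathcal C$, each of the last three factors of $H_y$ lies in $[e^{-\nu\ell},1]$, so $H_y\in[e^{-a}\xi/2,\ \xi/2]$. Also, $R$ is increasing and $G'(\tau)\ge e^{-\xi\ell}G'(M)$. Thus both first derivatives of $H$ are, throughout $\mathcal C$, at least $e^{-a}$ times their values at $(M,0)$.

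Let $F=H$ on $\mathcal C$. For $y>\nu\tau$, let
$$F(\tau,y)=H(\tau,\nu\tau)+\int_{\nu\tau}^yH_y(v/\nu,v)\,dv.$$
Then $F$ is $C^1$, with
$$F_\tau(\tau,y)=H_\tau(\tau,\min\{y,\nu\tau\}),\qquad F_y(\tau,y)=H_y(\max\{\tau,y/\nu\},y).$$
Both evaluation points lie in $\mathcal C$ and are coordinatewise non-decreasing in $(\tau,y)$. So $F$ is admissible.

Define
$$f(S)=F\big(M+|S\setminus O|,\ |S\cap O|\big),\qquad g(S)=G\big(M+|S\setminus O|\big).$$
The derivative bounds give $c_f\le1-e^{-a}\le a$ and $c_g\le1-e^{-\xi\ell}\le c$.

If $S$ corresponds to a point of $\mathcal C$, then $r(S)=R(M+|S|)\le1$, which does not depend on $O$. Otherwise,
$$|S\cap O|>\frac{\nu(M+|S|)}{1+\nu}\ge L+\frac{\nu|S|}2.$$
By (2), this has probability at most $2^{-L}=1/(2q)$. On the other hand,
$$r(O)\ge\frac{k\xi}{2eM}\ge\frac{\nu^2\xi n}{96eL}\ge\frac{a^2cn}{10^4\ell^3L}.$$
Lemma 1 gives $\alpha\le1/r(O)$, as claimed. ∎

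## Appendix E. Proof of Theorem 4

We perturb the usual hard instance for the factor $1-1/e$ by making the hidden elements slightly cheaper. The slow cutoff used below follows Vondrák (2013).

Let $t=|S\setminus O|/k\ge0$, $y=|S\cap O|/k\in[0,1]$ and $z=t+y$. Define
$$\phi_0(z)=1-e^{-z},\qquad R_0(z)=\frac{\phi_0(z)}{e-2+z},$$
$$\phi_1(z)=\int_0^ze^{v-z}\left(R_0(v)+\frac{\sqrt{1+v}}{10}\right)dv,\qquad R_1(z)=\frac{\phi_1(z)}{e-2+z}.$$
The derivative of $R_0$ has the sign of $e^{-z}(e-1+z)-1$. So $R_0$ has a unique maximum, $R_0(1)=1/e$.

We have $\phi_1+\phi_1'=R_0+\sqrt{1+z}/10$. Differentiating this equation $j\le3$ times and solving it again shows that, as $z\to\infty$,
$$\phi_1^{(j)}(z)\sim\frac{(\sqrt z)^{(j)}}{10},\qquad R_0^{(j)}(z)=O(z^{-1-j}),\qquad R_1^{(j)}(z)=O(z^{-1/2-j}).\tag{16}$$

For a small $\xi>0$, take the modular cost $g=e-2+z-\xi y$ and the reference ratio $R=R_0+\xi R_1$. Let $\omega(t)=(1+t)^{-3/2}$.

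**The typical gain.** Put
$$H(t,y)=R(z)\,g=\phi_0(z)+\xi\big[\phi_1(z)-yR(z)\big].$$
By (16), there is a $z_0$ such that, for all small $\xi$ and all $z\ge z_0$, the first partial derivatives of the bracket are at least $\phi_1'(z)/2>0$, and its second partial derivatives are at most $\phi_1''(z)/2<0$. For $z\le z_0$, the derivatives of $\phi_0$ dominate when $\xi$ is small.

So for each small $\xi$ there is a $\beta>0$ such that all first partial derivatives of $H$ are at least $\beta\omega$, and all second ones are at most $-\beta\omega$.

**The hidden gain.** Let $F(t,y)=H(t,0)+yH_y(t,0)$. Then $F_y>0$, $F_{ty}<0$ and $F_{yy}=0$. Moreover,
$$F(t,1)=1+\frac{\xi\sqrt{1+t}}{10}-\xi^2R_1(t),$$
which is increasing and concave for small $\xi$, by (16). The same holds for $F(t,0)=H(t,0)$. As $F$ is affine in $y$, it is admissible.

**Interpolation.** Let $Q=F-H=-\int_0^y(y-v)H_{yy}(t,v)\,dv$. By (16), $Q$ and $Q_t$ are $O(y^2\omega)$, and $Q_y=O(y\omega)$.

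Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. For a small $\rho>0$, set
$$\chi_1(y)=(1-\xi^2)\,\chi(-\rho\ln y),\qquad\chi_2(t)=\chi(\rho t),\qquad f=H+\chi_1\chi_2Q,$$
with $\chi_1(0)=0$. The quantities $y\chi_1'$, $y^2\chi_1''$, $\chi_2'$ and $\chi_2''$ are all $O(\rho)$. Hence every partial derivative $\partial$ of order one or two satisfies
$$\partial f=(1-\chi_1\chi_2)\,\partial H+\chi_1\chi_2\,\partial F+O(\rho\omega).$$
Since $1-\chi_1\chi_2\ge\xi^2$, the function $f$ is admissible once $\rho$ is small enough in terms of $\xi$.

**The gap.** We have $f/g=R(|S|/k)$ whenever $t\ge1/\rho$ or $y\le e^{-1/\rho}$. Take $k=\lfloor n/N\rfloor$, where $N=6(1+1/\rho)e^{1/\rho}$. Sets of size at least $(1+1/\rho)k$ are always typical. By (2), any smaller set is typical with probability at least $1-2^{-ke^{-1/\rho}}$. So Lemma 1 applies up to $2^{\Omega(n)}$ queries.

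For small $\xi$, we have $f(O)\ge(1-\xi^2)(1+\xi/10)\ge1$ and $g(O)=e-1-\xi$. The function $R_1$ is bounded and continuous, while $R_0$ vanishes at infinity and has its only maximum at $1$. Hence $\sup R=1/e+\xi R_1(1)+o(\xi)$. The factor of the algorithm is therefore at most
$$(e-1-\xi)\sup R=1-\frac1e-\xi\left(\frac1e-\phi_1(1)\right)+o(\xi).$$
Finally,
$$\phi_1(1)\le\left(1-\frac1e\right)\left(\frac1e+\frac{\sqrt2}{10}\right)<0.33<\frac1e.$$
Fixing a small enough $\xi$, and then $\rho$, proves the theorem. ∎
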